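\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\cvar}{\mathrm{CVaR}_\delta}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Can Any Data-Driven Policy Escape the Sample-Risk Premium?\\
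\large A Trichotomy at Fixed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-driven policy exposes its user to two draws: the training sample and the future outcome. Besbes and Rieger showed that the conditional value-at-risk (CVaR) of the loss over both draws contains a sample-risk premium, and they analyzed it in four representative regimes. We determine what the best policy can guarantee at every fixed distribution, with no regularity assumption on the distribution and with decisions that may depend on features.

For bounded costs that are continuous in the action and any countable benchmark class of decision rules, exactly one of three things happens. Regret can be made nearly exponentially small; or it can be driven to zero, but at no guaranteed rate; or no policy drives it to zero. The second case includes a scalar action with a Lipschitz cost. The third occurs exactly when the class fails the uniform law of large numbers under some distribution. Thus Stone's theorem on universal consistency fails for this criterion, already for a one-unit newsvendor with one uniform feature. In the third case, every policy whose selected rules become optimal has a worst-case asymptotic premium of at least $\delta/(1+\sqrt\delta)^2$ times the loss range, where $\delta$ is the risk level. This constant is sharp. We also characterize the continuous monotone risk measures that escape the impossibility. Among continuous spectral risk measures, only the mean does.
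\end{abstract}

\noindent\textbf{keywords}: data-driven decisions, conditional value-at-risk, universal consistency, universal learning rates, Glivenko--Cantelli classes

\section{Introduction}

A retailer who learns stocking rules from sales records expects that enough records will make the rules nearly optimal, however demand depends on the features it observes. Under expected loss this belief is correct. Since \citet{Stone} we have had procedures whose performance tends to the optimum at every distribution. This guarantee is a basic justification for nearest neighbors, trees, and models that grow with the data.

Suppose that the retailer cares about tail risk and retrains the procedure separately for many stores. The relevant loss distribution then pools over training samples as well as future outcomes. \citet{BRa} call its CVaR the \emph{combined risk}. They split regret into the average suboptimality of the selected decision, called post-sample regret, and a \emph{sample-risk premium}. The premium is charged when different samples lead to decisions with different tail cutoffs, and it can persist even when all of those decisions are optimal.

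Their analysis takes the behavior of the policy as given, or derives it for sample average approximation (SAA) under regularity conditions. It leaves open whether a large premium is a defect of the policy or of the problem. There are reasons to blame the policy. The known example of persistent regret for SAA in the newsvendor comes from unstable tie-breaking, and averaging order statistics repairs it \citep{BRb}. At a fixed distribution one might expect careful tie-breaking always to succeed.

We therefore ask whether some policy has vanishing regret at every fixed distribution, how fast its regret can vanish, and what must be paid when no such policy exists.

\subsection{Main contributions}

\emph{A complete classification.}
Theorem~\ref{thm:main} places every countable class of decision rules in one of three cases: near-exponential regret, consistency at arbitrarily slow rates, or no consistent policy. Two combinatorial conditions identify the case. The lower bounds cover all policies, including randomized ones and ones that return rules outside the class. No class has a polynomial optimal rate. In particular, the rates $n^{-1}$ and $n^{-1/2}$ that \citet{BRa} obtain for a scalar action have no counterpart, for any policy, once their regularity conditions are dropped.

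\emph{The failure of universal consistency and its exact cost.}
Under expected loss, and for post-sample regret, every countable class can be learned consistently. Under combined-risk CVaR a consistent policy exists if and only if the class obeys the uniform law of large numbers at every distribution. Without that law, driving post-sample regret to zero forces a worst-case premium of at least $\delta/(1+\sqrt\delta)^2$, about $24\%$ of the loss range at $\delta=0.95$. This is the largest premium that any mixture of optimal rules can carry, so the best tie-breaking has the same guarantee as the worst.

\emph{Other risk measures, and a remedy.}
Theorem~\ref{thm:general} settles consistency for every continuous, monotone, law-invariant risk functional. The uniform law is necessary exactly when a mixture of two loss distributions can be riskier than both. We also show that accepting any fixed positive post-sample regret removes the premium in the limit. It suffices to round the SAA objective.

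\subsection{Related literature}

\paragraph{Combined risk.}
The criterion is the total CVaR of \citet{LSS}, and the decomposition is due to \citet{BRa}. Their Example~3.1 and Proposition~3.9 show that mixing optimal actions is costly, which is the mechanism behind our lower bounds. \citet{BRb} prove that SAA is inconsistent at a particular newsvendor distribution, while other policies attain the minimax rate $n^{-1/4}$. Our negative results hold for every policy, at a distribution that does not change with $n$.

\paragraph{Universal learning.}
Consistency of nonparametric rules goes back to \citet{Stone}; \citet{BK} develop such rules for expected-cost decisions with features. Arbitrarily slow convergence in classification is due to \citet{Devroye}. \citet{BHMHY} classify fixed-distribution rates for realizable binary classification, and \citet{HM} do so in the agnostic case. We adopt their form of question. Our near-exponential policy uses the measurable game strategies of the first paper and the idea, found in both, of aggregating over blocks of data. Its additional task is to make almost all samples agree on one loss distribution. In those classifications every class is consistently learnable, and finite VC dimension guarantees a rate. Both statements fail here.

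\paragraph{Uniform laws and stability.}
We rely on the characterization of universal Glivenko--Cantelli classes by \citet{vH}. Continuity arguments that locate an input at which an algorithm is undecided are central to work on replicability \citep{CMY}; there the hard distribution may depend on the sample size. Baire category has been used to prove inconsistency by \citet{Freedman} and \citet{Belot}. The difficulty of estimating an optimal nonparametric risk appears in \citet{ADG}. Our policies use the split-sample discrepancy of \citet{BBL} and Hodges' device of a slowly vanishing tolerance. Rounding as a means of stability is familiar from \citet{ILPS}, who use a shared random offset; we use none.

\paragraph{Risk measures and mixtures.}
Convexity properties under mixtures play a central part in the characterizations of \citet{Weber} and \citet{Ziegel}. Theorem~\ref{thm:general} shows that one such property decides whether nonparametric learning is possible.

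\section{Problem Formulation}

The decision maker observes a feature $Z$ in a Polish space $\cZ$ and chooses an action in a nonempty compact set $\cX\subseteq[0,1]$. We identify an outcome $\xi$ with its cost curve, so that the loss is $c(x,\xi)=\xi(x)$. An \emph{instance} is a distribution $F$ of $(Z,\xi)$, and $\nu$ denotes its feature marginal. A \emph{rule} is a measurable map $h:\cZ\to\cX$.

\begin{assumption}[Maintained conditions]
Cost curves belong to the space $C(\cX,[0,1])$ of continuous functions with the supremum norm, and $F$ is any Borel distribution on $\cZ\times C(\cX,[0,1])$. The benchmark class $\cH=\{h_1,h_2,\dots\}$ is a countable set of Borel rules, at least two of them distinct.
\end{assumption}

A finite class is listed with repetitions. A larger class is covered whenever it has a countable subclass that is dense in $L^1(\nu)$ for every $\nu$, because the two have the same oracle value. This applies to all constant rules and to all Borel rules. When $\cZ$ is a single point we recover the bounded continuous setting of \citet[Proposition~4.1]{BRa}.

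\paragraph{CVaR and other risk functionals.}
Let $\cM$ be the set of distributions on $[0,1]$. It is compact under the Wasserstein distance $W(\mu,\mu')=\int_0^1|\mu[0,t]-\mu'[0,t]|\,dt$. Fix $\delta\in(0,1)$ and put $\alpha=1-\delta$. Following \citet{RU},
\begin{equation}\label{eq:cvar}
\cvar(\mu)=\min_{t\in[0,1]}\phi(\mu,t),\qquad
\phi(\mu,t)=t+\frac1\alpha\int(s-t)^+\mu(ds).
\end{equation}
Thus $\cvar$ is concave under mixtures and $\alpha^{-1}$-Lipschitz in $W$. A \emph{risk functional} is a continuous map $\rho:\cM\to\mathbb R$ that is nondecreasing in first-order stochastic dominance. We write $\omega$ for its modulus of continuity. In Section~\ref{sec:class}, $\rho=\cvar$.

\paragraph{Data and policies.}
A policy $\pi$ turns $n$ independent draws from $F$, together with an independent random seed, into a rule $\hat h_n$. We require $\hat h_n(z)$ to be universally measurable in the sample, the seed, and $z$. The policy is \emph{proper} if $\hat h_n\in\cH$ always.

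\paragraph{Oracle benchmark and regret.}
Let $\mu_F(h)$ be the law of $\xi(h(Z))$ under $F$. Put $Q_F(h)=\rho(\mu_F(h))$ and $\opt(F)=\inf_{h\in\cH}Q_F(h)$. The loss of the policy on a fresh draw has law $\E\mu_F(\hat h_n)$, where the expectation is over the sample and the seed. Regret, post-sample regret, and the premium are
\begin{gather*}
\Reg_n(\pi,F)=\rho\bigl(\E\mu_F(\hat h_n)\bigr)-\opt(F),\qquad
\PS_n(\pi,F)=\E Q_F(\hat h_n)-\opt(F),\\
\SR_n(\pi,F)=\Reg_n(\pi,F)-\PS_n(\pi,F).
\end{gather*}
A policy is \emph{consistent} if $\limsup_n\Reg_n(\pi,F)\le0$ for every $F$. It is \emph{post-sample consistent} if the same holds for $\PS_n$. These are inequalities because an improper policy may beat the benchmark. Post-sample consistency is always attainable: SAA over $h_1,\dots,h_n$ has it (Appendix~\ref{app:prelim}).

\section{Classification of combined-risk regret}\label{sec:class}

A \emph{question} is a triple $(z,a,b)$ with $z\in\cZ$ and rationals $a<b$. A rule $h$ \emph{answers $0$} if $h(z)<a$ and \emph{answers $1$} if $h(z)>b$. Otherwise it gives no answer.

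\begin{definition}
An \emph{infinite tree} for $\cH$ attaches a question to each finite binary string so that, for every string $y_1\cdots y_j$, some $h\in\cH$ answers $y_i$ to the question at $y_1\cdots y_{i-1}$ for all $i\le j$.

An \emph{independent sequence} consists of $g_1,g_2,\ldots\in\cH$ and rationals $a<b$ such that, for every $y\in\{0,1\}^{\mathbb N}$, there is a $z$ for which each $g_k$ answers $y_k$ to $(z,a,b)$.
\end{definition}

With two actions, the first notion is the infinite Littlestone tree of \citet{BHMHY}. The second is Boolean $\sigma$-independence. By \citet[Theorem~1.3]{vH}, the following are equivalent for $\cH$:
\begin{enumerate}
\item[(G1)] It has no independent sequence.
\item[(G2)] It is \emph{universal Glivenko--Cantelli}: $\sup_{h\in\cH}|n^{-1}\sum_{i\le n}h(Z_i)-\E h(Z)|\to0$ almost surely under every $\nu$.
\item[(G3)] For every $\nu$ and $\eps>0$, it is covered by finitely many brackets $\{h:f^-\le h\le f^+\}$, with $f^\pm$ measurable and $\int(f^+-f^-)\,d\nu\le\eps$.
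\item[(G4)] It is totally bounded in $L^1(\nu)$ for every $\nu$.
\end{enumerate}
An independent sequence yields an infinite tree. Index its members by finite strings $y$, choose $z_j$ at which $g_y$ answers $y_j$ whenever $y$ has length at least $j$, and use $(z_j,a,b)$ as the $j$th question on every path. The three cases below therefore form a partition.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\rho=\cvar$.
\begin{enumerate}
\item[(a)] Suppose $\cH$ has no infinite tree. For every nonnegative $\psi(n)=o(n)$ there is a policy such that, for every $F$,
\[
\Reg_n(\pi,F)\le e^{-\psi(n)}\quad\text{for all sufficiently large }n.
\]
No policy satisfies $\Reg_n(\pi,F)\le C_Fe^{-c_Fn}$, with $C_F,c_F>0$, for every $F$ and $n$.
\item[(b)] Suppose $\cH$ has an infinite tree but no independent sequence. A proper consistent policy exists. For every policy and every sequence $r_n\to0$, there is an $F$ with
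\[
\Reg_n(\pi,F)\ge r_n\quad\text{for infinitely many }n.
\]
\item[(c)] Suppose $\cH$ has an independent sequence. For every policy there is an $F$ with
\[
\limsup_{n\to\infty}\Reg_n(\pi,F)>0.
\]
\end{enumerate}
\end{theorem}

Part (c) is proved in Appendix~\ref{app:impossible}, the other lower bounds in Appendix~\ref{app:slow}, and the upper bounds in Appendix~\ref{app:upper}.

\subsection{When no policy is consistent}

Any class that is dense in the Borel rules under some nonatomic $\nu$ fails (G4) and falls in case (c). Decision trees of unbounded depth are an example. The next result measures the failure.

\begin{theorem}[The unavoidable premium]\label{thm:constant}
Let $\rho=\cvar$, and suppose $\cH$ has an independent sequence. Every post-sample consistent policy satisfies
\[
\sup_F\ \limsup_{n\to\infty}\SR_n(\pi,F)\ \ge\ \frac{\delta}{(1+\sqrt\delta)^2}.
\]
Equality holds for every proper post-sample consistent policy.
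\end{theorem}

The proof is in Appendix~\ref{app:constant}. It sets up two strategies with nearly equal risk and different cutoffs. Each can be improved by learning fine structure in its own small region of the feature space. Such structure may come to light at any sample size, so the policy never knows that the comparison is settled. It must eventually follow whichever strategy is better. Between an instance that favors the first and one that favors the second, there is an instance at which different samples disagree. A category argument produces one instance at which this happens infinitely often.

Failure of the selected rules to converge would not be enough for this conclusion. A policy that uses one optimal rule for even $n$ and another for odd $n$ has zero regret. The proof forces disagreement between samples of the \emph{same} size, in any prescribed proportion.

The obstruction also occurs for a textbook loss.

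\begin{proposition}[A one-unit newsvendor]\label{prop:news}
Let $\delta\ge1/2$, let the feature be uniform on $[0,1]$, and let the order $x$ and the demand $D$ lie in $\{0,1\}$. Take the cost
\[
c(x,D)=x+(x-D)^++3(D-x)^+
\]
and the benchmark of all Borel ordering rules. For every policy there is a conditional demand distribution under which $\limsup_n\Reg_n>0$.
\end{proposition}

The proof is in Appendix~\ref{app:news}. Dividing this cost by three puts it in our normalization.

\subsection{Consistency without a rate}

A scalar action in $[0,1]$ with no features falls in case (b). The rational constants satisfy (G4), and repeated removal of middle thirds gives an infinite tree.

\begin{corollary}[Scalar decisions]\label{cor:scalar}
There is a jointly measurable loss $c:[0,1]\times\mathbb R\to[0,1]$, $1$-Lipschitz in the action, with the following property. For every policy and every $r_n\to0$, some outcome distribution has $\Reg_n(\pi,F)\ge r_n$ for infinitely many $n$.
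\end{corollary}

The proof is in Appendix~\ref{app:slow}. In the bounded scalar setting, then, one policy avoids both of the nonvanishing regimes of \citet{BRa} at every distribution. No policy does so at a guaranteed rate, even with distribution-dependent constants.

\subsection{A summary of the cases}

Table~\ref{tab:cases} compares Theorem~\ref{thm:main} with the classification for expected zero--one loss. For linear threshold rules, for instance, a rate faster than $n^{-1/2}$ gives way to no rate at all.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.24\textwidth}p{0.21\textwidth}p{0.20\textwidth}}
\hline
\textbf{Structure} & \textbf{Examples} & \textbf{Expected $0$--$1$ loss} & \textbf{Combined CVaR}\\
\hline
No infinite tree & Finite classes; thresholds on $\mathbb N$ & $e^{-n}$ or $e^{-o(n)}$ & $e^{-o(n)}$\\[3pt]
Infinite tree, no independent sequence & Halfspaces in $\mathbb R^d$; all rules on $\mathbb N$ & $o(n^{-1/2})$ or arbitrarily slow & arbitrarily slow\\[3pt]
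Independent sequence & All Borel rules on $[0,1]$ & arbitrarily slow & no consistent policy\\
\hline
\end{tabular}
\caption{Optimal fixed-distribution rates with two actions. The third column is from \citet{HM}.}
\label{tab:cases}
\end{table}

\section{Other risk measures and approximate optimality}

\subsection{Which risk measures allow nonparametric learning}

For a risk functional $\rho$, define
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\max_{\mu_0,\mu_1\in\cM,\ \lambda\in[0,1]}
\Bigl\{\rho\bigl((1-\lambda)\mu_0+\lambda\mu_1\bigr)-\max\{\rho(\mu_0),\rho(\mu_1)\}\Bigr\}.
\end{equation}
This number is nonnegative. It is zero exactly when all sublevel sets of $\rho$ are convex.

\begin{theorem}[Consistency for a general risk functional]\label{thm:general}
A consistent policy for $(\rho,\cH)$ exists if and only if $\kappa(\rho)=0$ or $\cH$ is universal Glivenko--Cantelli.
\end{theorem}

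The proof is in Appendix~\ref{app:general}. The mean, entropic risk, and expectiles have $\kappa(\rho)=0$, since each of their sublevel sets is defined by one inequality that is linear in $\mu$.

Every other continuous spectral risk measure has $\kappa(\rho)>0$. To see this, write $\rho(\mu)=\int_0^1g(\mu(t,1])\,dt$, where $g$ is continuous, concave, and nondecreasing, with $g(0)=0$ and $g(1)=1$, and is not the identity. For small $p>0$, we have $v=g(p)\in(0,1)$ and $g$ is not affine on $[p,1]$. A Bernoulli$(p)$ loss and the constant loss $v$ both have risk $v$. Their equal mixture has risk
\[
v\,g\Bigl(\frac{1+p}2\Bigr)+(1-v)\,g\Bigl(\frac p2\Bigr)>v\,\frac{1+v}2+(1-v)\,\frac v2=v.
\]

\subsection{Rounded SAA}

Let $\hat\mu(h)$ be the empirical loss distribution of $h$. For $\eps>0$, \emph{rounded SAA} returns the rule $h_i$ of smallest index $i\le n$ that minimizes
\[
\bigl\lfloor\bigl(\rho(\hat\mu(h_i))+\omega(n^{-1/4})\bigr)/\eps\bigr\rfloor .
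\]

\begin{proposition}\label{prop:round}
For every $\rho$, $\cH$, $\eps>0$, and $F$, rounded SAA satisfies $\lim_n\PS_n<\eps$ and $\SR_n\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:general}. In case (c), the tradeoff between the two components is therefore discontinuous. Any positive allowance for post-sample regret removes the limiting premium, whereas an allowance of zero incurs the full premium of Theorem~\ref{thm:constant}. No schedule for sending $\eps$ to zero avoids this, even a data-dependent one.

\section{Conclusion}

Under combined-risk CVaR, the benchmark class alone determines whether fixed-distribution regret is nearly exponential, arbitrarily slow, or impossible to eliminate. The uniform law of large numbers, ordinarily a sufficient condition used to analyze SAA, is necessary for the consistency of any policy. A decision maker who wants the premium to vanish at every distribution must restrict the class, accept a fixed optimality gap, or change the risk measure.

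The results have three limitations. The lower bounds hold along infinitely many sample sizes, at distributions that depend on the policy. They use indivisible actions or nonconvex cost curves, so a particular loss can be easier than its benchmark class suggests. Finally, the policies behind Theorem~\ref{thm:main} are not designed for efficient computation. A classification for each fixed loss remains open.

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Continuity in the rule.}
Let $\osc_\xi$ be the modulus of continuity of the curve $\xi$, and put $\chi(\eps)=\E\osc_\xi(\sqrt\eps)+\sqrt\eps$. Bounded convergence gives $\chi(\eps)\to0$ as $\eps\downarrow0$. If $f\ge0$ and $\int f\,d\nu\le\eps$, Markov's inequality gives $\E\osc_\xi(f(Z))\le\chi(\eps)$. In particular, writing $\|\cdot\|$ for the norm of $L^1(\nu)$,
\begin{equation}\label{eq:chi}
W(\mu_F(h),\mu_F(h'))\le\chi(\eps)\qquad\text{whenever }\|h-h'\|\le\eps.
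\end{equation}

\paragraph{SAA over the first $n$ rules.}
The distance $W$ is at most the uniform distance between distribution functions. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality therefore gives
\begin{equation}\label{eq:dkw}
\mathbb P\Bigl(\max_{i\le n}W(\hat\mu(h_i),\mu_F(h_i))>n^{-1/4}\Bigr)\le2ne^{-2\sqrt n}.
\end{equation}
Outside this event, a minimizer of $\rho(\hat\mu(h_i))$ over $i\le n$ has true risk at most $\min_{i\le n}Q_F(h_i)+2\omega(n^{-1/4})$. Its risk thus tends to $\opt(F)$ in probability, and also in mean because $\rho$ is bounded.

\paragraph{Cost curves with two sides.}
Given $a<b$ and $l_0,l_1\in[0,1]$, let $\langle l_0,l_1\rangle$ be the curve equal to $l_0$ up to $a$, to $\max\{l_0,l_1\}$ at $(a+b)/2$, and to $l_1$ from $b$ on, with linear interpolation in between. The \emph{side} of an action is $s(x)=\mathbf 1\{x>(a+b)/2\}$. Then
\begin{equation}\label{eq:side}
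\langle l_0,l_1\rangle(x)\ge l_{s(x)},\qquad\text{with equality if }x\notin(a,b).
\end{equation}

\section{The impossibility results}\label{app:impossible}

\subsection{Two lemmas}

Let $J_0,J_1\subset[0,1]$ be disjoint intervals of length $w>0$. Let $\mathcal E$ be the set of measurable $\eta:[0,1]\to[0,1]$, identified up to null sets, that vanish outside $J_0\cup J_1$ and satisfy $\int_{J_0}\eta=\int_{J_1}\eta=w/2$. Put
\[
e_i(\eta)=\int_{J_i}\min\{\eta,1-\eta\}.
\]
Thus $e_i(\eta)=0$ exactly when $\eta$ is $\{0,1\}$-valued on $J_i$. Under $\eta$, let $U$ be uniform on $[0,1]$ and let $Y$ be Bernoulli$(\eta(U))$ given $U$.

\begin{lemma}[Recurring indecision]\label{lem:baire}
For each $n$, let $p_n(\eta)$ be the expectation under $\eta$ of a fixed measurable $[0,1]$-valued function of $n$ independent copies of $(U,Y)$. Suppose that, for $i\in\{0,1\}$,
\[
p_n(\eta)\to i\qquad\text{whenever }e_i(\eta)=0<e_{1-i}(\eta).
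\]
Then for every $p\in(0,1)$ there is an $\eta\in\mathcal E$ with $e_0(\eta)=e_1(\eta)=0$ such that $p_n(\eta)\to p$ along a subsequence.
\end{lemma}

\begin{proof}
Give $\mathcal E$ the weak topology of $L^2$. It is convex, compact, and metrizable.

Each $p_n$ is continuous. Indeed, it is a finite sum of terms $\int G(u)\prod_{j\in I}\eta(u_j)\,du$, with $G$ bounded and measurable on $[0,1]^n$ and $I\subseteq\{1,\dots,n\}$. Such a term is weakly continuous when $G$ is the indicator of a box. These indicators span a dense subspace of $L^1$, and approximating $G$ in $L^1$ approximates the term uniformly in $\eta$.

Given $\eta$, divide $J_0$ and $J_1$ into $k$ equal cells. On each cell, replace $\eta$ by the indicator of a subinterval with the same integral. The result tends weakly to $\eta$ as $k\to\infty$, so $\{e_0=e_1=0\}$ is dense. If instead we make this replacement only on $J_i$, and use $(1-1/k)\eta+1/(2k)$ on $J_{1-i}$, we find that $\mathcal E_i=\{e_i=0<e_{1-i}\}$ is dense.

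We have $e_i(\eta)=\inf_{B\subseteq J_i}\{\int_B\eta+\int_{J_i\setminus B}(1-\eta)\}$, so $e_i$ is upper semicontinuous. Hence $O_N=\{e_0+e_1<1/N\}$ is open and dense.

The set $O'_N=\bigcup_{n\ge N}\{|p_n-p|<1/N\}$ is open. To see that it is dense, take a nonempty convex relatively open set, and choose in it $\eta_0\in\mathcal E_0$ and $\eta_1\in\mathcal E_1$. For some $n\ge N$ we have $p_n(\eta_0)<p<p_n(\eta_1)$. Then $p_n=p$ somewhere on the segment joining them.

By Baire's theorem $\bigcap_N(O_N\cap O'_N)$ is nonempty. Each of its members has the stated properties.
\end{proof}

\begin{lemma}[Embedding]\label{lem:embed}
Suppose $\cH$ has an independent sequence at levels $a<b$. There is a Borel map $z:[0,1]\to\cZ$ with the following property. For every Borel set $B$ and every $\eps>0$, some $h\in\cH$ answers $\mathbf 1_B(u)$ to $(z(u),a,b)$ for all $u$ outside a set of measure less than $\eps$.
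\end{lemma}

\begin{proof}
List the finite unions of rational intervals as $B_1,B_2,\dots$. Consider the pairs $(u,z)$ for which every $g_k$ answers $\mathbf 1_{B_k}(u)$ to $(z,a,b)$. They form a Borel set, and by independence its section at every $u$ is nonempty. The Jankov--von Neumann theorem \citep[Theorem~18.1]{Kechris} provides a Lebesgue measurable selection from such a set. Changing the selection on a null set makes it Borel. Finally, approximate $B$ in measure by some $B_k$ and take $h=g_k$.
\end{proof}

\subsection{The lower bound for a general risk functional}

\begin{proposition}\label{prop:lower}
Suppose $\kappa(\rho)>0$ and $\cH$ has an independent sequence. If $\pi$ is consistent or post-sample consistent, then $\sup_F\limsup_n\Reg_n(\pi,F)\ge\kappa(\rho)$. In particular, no policy is consistent.
\end{proposition}

\begin{proof}
Let $\mu_0,\mu_1,\lambda^*$ attain \eqref{eq:kappa}. Write $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$ and $f(\lambda)=\rho(\mu_\lambda)$. Fix $v$ with $\max\{f(0),f(1)\}<v<f(\lambda^*)$. Let $(\lambda_-,\lambda_+)$ be the component of $\{f>v\}$ that contains $\lambda^*$. Then $0<\lambda_-<\lambda^*<\lambda_+<1$ and $f(\lambda_\pm)=v$. For small $w>0$, the equations
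\[
(1-2w)\lambda'_-+\tfrac34w=\lambda_-,\qquad(1-2w)\lambda'_++\tfrac54w=\lambda_+
\]
define numbers $0<\lambda'_-<\lambda'_+<1$. Put $d=(1-2w)(\lambda'_+-\lambda'_-)=\lambda_+-\lambda_--w/2>0$.

\paragraph{The instances.}
Take $J_0,J_1$ of length $w$, and let $J_*$ be the rest of $[0,1]$. Given $(U,Y)$, draw $L_0$ and $L_1$ independently with the following laws:
\[
\begin{array}{l|cc}
 & L_0 & L_1\\\hline
U\in J_* & \mu_{\lambda'_-} & \mu_{\lambda'_+}\\
U\in J_i,\ Y=1 & \mu_{1/2} & \mu_i\\
U\in J_i,\ Y=0 & \mu_{1/2} & \text{the constant }1.
\end{array}
\]
Let $F_\eta$ be the law of $(z(U),\langle L_0,L_1\rangle)$, with $z,a,b$ from Lemma~\ref{lem:embed}.

\paragraph{Reduction to one number.}
On $J_*$ set $\Lambda_0=\lambda'_-$ and $\Lambda_1=\lambda'_+$. On $J_i$ set $\Lambda_0=\frac12$ and $\Lambda_1=\frac12+(2i-1)(\eta-\frac12)^+$. Given $U=u$, the law of $L_s$ stochastically dominates $\mu_{\Lambda_s(u)}$. The only case to check is $s=1$ and $u\in J_i$. There $\mu_{\Lambda_1(u)}$ gives $\mu_i$ the weight $\max\{\eta(u),\frac12\}$, while $L_1$ has law $\mu_i$ with probability $\eta(u)$ and is otherwise the largest possible loss.

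For any rule $h$, let $\sigma(u)=s(h(z(u)))$, let $P(h)$ be the average of $\sigma$ over $J_*$, and let $\Lambda(h)=\int_0^1\Lambda_{\sigma(u)}(u)\,du$. By \eqref{eq:side}, $\mu_{F_\eta}(h)$ dominates $\mu_{\Lambda(h)}$. Moreover,
\[
\Lambda(h)=\lambda_-+\frac w4+dP(h)-\int_{J_0}\sigma\,(\eta-\tfrac12)^++\int_{J_1}\sigma\,(\eta-\tfrac12)^+.
\]
The constraint $\int_{J_i}\eta=w/2$ gives $\int_{J_i}(\eta-\frac12)^+=w/4-e_i/2$. Hence
\begin{equation}\label{eq:range}
\lambda_-+dP(h)+\frac{e_0}2\ \le\ \Lambda(h)\ \le\ \lambda_+-d\bigl(1-P(h)\bigr)-\frac{e_1}2 .
\end{equation}
In particular, every rule has risk at least $v$.

If $e_0=0$, choosing side $1$ exactly on $J_0\cap\{\eta=1\}$ makes the law of $L_{\sigma(U)}$ equal to $\mu_{\lambda_-}$. If $e_1=0$, choosing side $1$ exactly on $J_*\cup(J_1\cap\{\eta=1\})$ makes it $\mu_{\lambda_+}$. By Lemma~\ref{lem:embed} and \eqref{eq:side}, rules in $\cH$ approximate these laws in total variation. So whenever $\min\{e_0,e_1\}=0$, we have $\opt(F_\eta)=v$ and
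\begin{equation}\label{eq:both}
\Reg_n(\pi,F_\eta)\ge f\bigl(\E\Lambda(\hat h_n)\bigr)-v,\qquad
\PS_n(\pi,F_\eta)\ge\E f\bigl(\Lambda(\hat h_n)\bigr)-v.
\end{equation}

\paragraph{Forcing a mixture.}
Let $p_n(\eta)=\E P(\hat h_n)$ under $F_\eta$. It has the form required in Lemma~\ref{lem:baire}, because the data are generated from copies of $(U,Y)$ by a mechanism that does not depend on $\eta$.

Suppose $e_0=0<e_1$. Then $\Lambda(\hat h_n)$ lies in $[\lambda_-,\lambda_+-e_1/2]$, where the continuous function $f$ attains its minimum $v$ only at $\lambda_-$. By \eqref{eq:both}, either form of consistency forces $\E\Lambda(\hat h_n)\to\lambda_-$. Then \eqref{eq:range} gives $p_n(\eta)\to0$. Symmetrically, $p_n(\eta)\to1$ when $e_1=0<e_0$.

Apply Lemma~\ref{lem:baire} with $p=(\lambda^*-\lambda_-)/(\lambda_+-\lambda_-)$, so that $\lambda^*=\lambda_-+dp+pw/2$. By \eqref{eq:range},
\[
|\E\Lambda(\hat h_n)-\lambda^*|\le w/2+|p_n(\eta)-p|.
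\]
At the $\eta$ supplied by the lemma, \eqref{eq:both} therefore gives
\[
\limsup_n\Reg_n(\pi,F_\eta)\ge\min_{|\lambda-\lambda^*|\le w/2}f(\lambda)-v.
\]
Let $w\downarrow0$ and then $v\downarrow\max\{f(0),f(1)\}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(c) and~\ref{thm:constant}}\label{app:constant}

Write $\kappa_\delta=\delta/(1+\sqrt\delta)^2$. For $v\in[0,1]$ let $t_v=\delta v/(1-\alpha v)$. This threshold lies in $[0,v]$ and satisfies $v-t_v=\alpha v(1-t_v)$. For $v\in(0,1)$, the Cauchy--Schwarz inequality gives
\[
t_v(1-v)=\delta\Bigl(\frac1v+\frac\delta{1-v}\Bigr)^{-1}\le\kappa_\delta,
\]
with equality at $v=1/(1+\sqrt\delta)$. At $v\in\{0,1\}$ the left side is zero. We claim that
\begin{equation}\label{eq:common}
\cvar(\mu)\le v\quad\Longrightarrow\quad\phi(\mu,t_v)\le v+t_v(1-v)\le v+\kappa_\delta.
\end{equation}
Let $L\sim\mu$, and let $q$ minimize $\phi(\mu,\cdot)$. Then $q\le v$ and $\E(L-q)^+\le\alpha(v-q)$. If $q\ge t_v$, then
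\[
\E(L-t_v)^+\le q-t_v+\alpha(v-q)\le v-t_v=\alpha v(1-t_v).
\]
If $q<t_v$, then $(L-t_v)^+\le\frac{1-t_v}{1-q}(L-q)^+$. Since $\frac{v-q}{1-q}\le v$, we again get $\E(L-t_v)^+\le\alpha v(1-t_v)$. This proves \eqref{eq:common}. As $\phi$ is linear in $\mu$, it follows that $\kappa(\cvar)\le\kappa_\delta$.

Now take $v=1/(1+\sqrt\delta)$. A Bernoulli$(\alpha v)$ loss and the constant $v$ both have CVaR equal to $v$. Mix them with weight $\lambda=\alpha(1-v)/(1-\alpha v)$ on the constant. The mixture is positive with probability exactly $\alpha$. Its CVaR is therefore its mean divided by $\alpha$, which is $v+\lambda\delta v/\alpha=v+\kappa_\delta$. Hence $\kappa(\cvar)=\kappa_\delta>0$, and Proposition~\ref{prop:lower} gives Theorem~\ref{thm:main}(c). It also gives the lower bound in Theorem~\ref{thm:constant}, because $\SR_n=\Reg_n-\PS_n$ and $\limsup_n\PS_n\le0$.

For a proper post-sample consistent policy, $Q_F(\hat h_n)\to\opt(F)$ in probability. Apply \eqref{eq:common} with $v=\min\{1,\opt(F)+\eps\}$ and take expectations. Since $\phi$ is bounded, $\limsup_n\Reg_n\le\eps+\kappa_\delta$ for every $\eps>0$. A proper policy has $\SR_n\le\Reg_n$, so equality follows.\qed

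\subsection{Proof of Proposition~\ref{prop:news}}\label{app:news}

Let $w=12\alpha/23$. Since $3w<1$, we can choose disjoint intervals $J_0,J_1,J_*$ of length $w$. For $\eta\in\mathcal E$, let $q(u)=\mathbb P(D=1\mid U=u)$ be as in the table below, and zero outside these intervals. It is affine in $\eta(u)$, so $D$ can be generated from $(U,Y)$ without knowing $\eta$.

The conditional mean of $(c(x,D)-t)^+$ at $t=0$ is $3q$ for $x=0$ and $2-q$ for $x=1$. At $t=1$ it is $2q$ for $x=0$ and $1-q$ for $x=1$. Writing $\tilde\eta=\min\{\eta,1-\eta\}$, the minima over $x$ are
\[
\begin{array}{c|ccc}
 & q & t=0 & t=1\\\hline
J_0 & (1+\eta)/3 & 1+\eta/3+2\tilde\eta/3 & (2-\eta)/3\\
J_1 & (1+2\eta)/6 & 1/2+\eta & 1/3+\eta/6+\tilde\eta/2\\
J_* & 5/12 & 5/4 & 7/12.
\end{array}
\]
Both minima vanish elsewhere. Integrating, the least value of $\phi$ over all rules is $\frac{41}{23}+\frac{2e_0}{3\alpha}$ at $t=0$ and $\frac{41}{23}+\frac{e_1}{2\alpha}$ at $t=1$. The losses are integers, so only integer thresholds matter, and $t\ge2$ gives $\phi\ge2$. The oracle value is thus $41/23$ whenever $\min\{e_0,e_1\}=0$.

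On $J_*$, ordering exceeds the minimum by $1/3$ at $t=0$, and not ordering exceeds it by $1/4$ at $t=1$. Let $p_n(\eta)$ be the probability that the policy orders, given that the new feature lies in $J_*$. When $\min\{e_0,e_1\}=0$,
\[
\Reg_n\ge\min\Bigl\{\frac{2e_0}{3\alpha}+\frac{4p_n}{23},\ \ \frac{e_1}{2\alpha}+\frac{3(1-p_n)}{23},\ \ \frac5{23}\Bigr\}.
\]
If regret vanished for every $\eta$, then $p_n$ would satisfy the hypothesis of Lemma~\ref{lem:baire}. With $p=3/7$, that lemma gives an $\eta$ with $\limsup_n\Reg_n\ge12/161$, a contradiction.\qed

\section{Lower bounds on rates}\label{app:slow}

\paragraph{A building block.}
Fix a question $(z,a,b)$, an interval $I=[t_0,t_0+5\ell]\subseteq[0,1]$ with $\ell>0$, and $\theta\in[0,3/4]$. Let $T$ and $B$ be independent Bernoulli variables with means $\alpha$ and $\theta$. Set
\[
L_0=t_0+\ell T(1+4B),\qquad L_1=t_0+\ell(2+T),
\]
and let $G_\theta$ be the law of $(z,\langle L_0,L_1\rangle)$. The CVaR of $L_0$ is $t_0+\ell(1+4\theta)$, attained at every threshold in $I^0=[t_0,t_0+\ell]$. The CVaR of $L_1$ is $t_0+3\ell$, attained at every threshold in $I^1=[t_0+2\ell,t_0+3\ell]$. Let $v_\theta$ be the smaller of the two values.

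Put $\beta=\frac12\min\{\frac14,\frac\delta\alpha\}$. To the right of $I^0$, the objective $\phi$ of $L_0$ has slope at least $1-\theta\ge1/4$. To the left of $I^1$, that of $L_1$ has slope $-\delta/\alpha$. At every threshold, therefore, one of the two objectives exceeds its own minimum by at least $\beta\ell$. Suppose a random action, independent of the curve, has side $1$ with probability $q$. By \eqref{eq:side}, its loss law $\mu$ satisfies
\begin{equation}\label{eq:block}
\cvar(\mu)-v_\theta\ge\ell\bigl[q(2-4\theta)^++(1-q)(4\theta-2)^++\beta\min\{q,1-q\}\bigr].
\end{equation}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}(a)}

Two distinct rules of $\cH$ give opposite answers to some question. With that question, $\opt(G_\theta)=v_\theta$. Suppose $\Reg_n(\pi,G_{1/2})\le Ce^{-cn}$. By \eqref{eq:block}, along a subsequence some fixed side $s$ is chosen with probability $O(e^{-cn})$. Take $\theta$ such that side $s$ is strictly better and $dG_\theta/dG_{1/2}\le e^{c/2}$; any $\theta$ close enough to $1/2$ on the appropriate side will do. Under $G_\theta$, side $s$ is chosen with probability $O(e^{-cn/2})$ along the subsequence. By \eqref{eq:block}, regret at $G_\theta$ does not tend to zero.\qed

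\subsection{Proof of the lower bound in Theorem~\ref{thm:main}(b)}

We descend the tree and add one block at each node. Start with $w_1=1$, $n_0=0$, and a nondegenerate closed interval $I_1\subseteq[0,1]$. At stage $j$ we have a string $y_1\cdots y_{j-1}$, blocks $G^1,\dots,G^{j-1}$, weights $w_1>\dots>w_j>0$, and an interval $I_j$ of length $5\ell_j$. Build $G_\theta$ from $I_j$ and the question $(z_j,a_j,b_j)$ at the current string. Set
\[
F_{j,\theta}=\sum_{i<j}(w_i-w_{i+1})G^i+w_jG_\theta.
\]
Choose $n_j>n_{j-1}$ with $r_{n_j}\le\beta w_j\ell_j/8$. Let $q(\theta)$ be the probability, under training data from $F_{j,\theta}$, that $\hat h_{n_j}(z_j)$ has side $1$ for this question. It is continuous in $\theta$.

Take $\theta_j=0$ if $q(0)\ge1/2$. Failing that, take $\theta_j=3/4$ if $q(3/4)\le1/2$. Otherwise take $\theta_j$ with $q(\theta_j)=1/2$. Set
\[
G^j=G_{\theta_j},\qquad v_j=v_{\theta_j},\qquad y_j=\mathbf 1\{\theta_j>1/2\},\qquad w_{j+1}=\frac{w_j}{4n_j},
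\]
and let $I_{j+1}$ be any nondegenerate closed subinterval of $I_j^{y_j}$. Side $y_j$ attains the value $v_j$. Finally, let $m_j=w_j-w_{j+1}\ge w_j/2$ and $F=\sum_jm_jG^j$.

\paragraph{The oracle.}
The nested intervals $I_j^{y_j}$ contain a common point $t$. For each $k$, some $h\in\cH$ gives the answers $y_1,\dots,y_k$. For this rule $\phi(\mu_{G^j}(h),t)=v_j$ for all $j\le k$. Since $\phi$ is bounded and linear in the law, letting $k\to\infty$ gives $\opt(F)\le\sum_jm_jv_j$.

\paragraph{The policy.}
By concavity of CVaR, with training data from $F$,
\[
\Reg_n(\pi,F)\ge\sum_im_i\Bigl[\cvar\bigl(\E\mu_{G^i}(\hat h_n)\bigr)-v_i\Bigr].
\]
Every term is nonnegative by \eqref{eq:block}. The total variation distance between $F$ and $F_{j,\theta_j}$ is at most $w_{j+1}$. At $n=n_j$, the probability of side $1$ for the $j$th question is therefore within $n_jw_{j+1}\le1/4$ of $q(\theta_j)$. For each of the three choices of $\theta_j$, the bracket in \eqref{eq:block} is then at least $\beta/4$. Hence $\Reg_{n_j}(\pi,F)\ge\beta m_j\ell_j/4\ge r_{n_j}$ for every $j$.\qed

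\subsection{Proof of Corollary~\ref{cor:scalar}}

In the construction above, choose each $I_j$ so short that $10\ell_j\le b_j-a_j$. All curves are then $1$-Lipschitz. The $1$-Lipschitz curves from $[0,1]$ to $[0,1]$ form an uncountable compact metric space, which is Borel isomorphic to $\mathbb R$. Let $c(\cdot,\xi)$ be the curve that such an isomorphism assigns to $\xi\in\mathbb R$.\qed

\section{The policies}\label{app:upper}

Both policies for Theorem~\ref{thm:main} enclose a set of optimal loss laws in a slightly larger estimated set, and then apply a fixed selector. We use the leftmost-branch selector of descriptive set theory. Write $M^r$ for the closed $r$-neighborhood of $M\subseteq\cM$.

\begin{lemma}[Selection from outside]\label{lem:sel}
There is a map $\sel$ on the nonempty closed subsets of $\cM$, with $\sel(M)\in M$, that has the following property. For every $M$ and $\eps>0$ there is an $r>0$ such that $W(\sel(M'),\sel(M))<\eps$ whenever $M\subseteq M'\subseteq M^r$.
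\end{lemma}

\begin{proof}
As $\cM$ is a compact metric space, there is a continuous surjection $\gamma$ from the Cantor set $\mathcal C\subset[0,1]$ onto $\cM$. Define $\sel(M)=\gamma(\min\gamma^{-1}(M))$. Suppose $M\subseteq M_k\subseteq M^{1/k}$. The points $\min\gamma^{-1}(M_k)$ are at most $\min\gamma^{-1}(M)$, and all their limit points lie in $\gamma^{-1}(M)$. They therefore converge to $\min\gamma^{-1}(M)$, and continuity of $\gamma$ gives the claim.
\end{proof}

The random sets below have the form $M'=\{\mu:H(\mu)\le0\}$, with $H$ continuous in $\mu$ and measurable in the data. Their selections are measurable, because $\min\gamma^{-1}(M')\le u$ exactly when the infimum of $H\circ\gamma$ over a countable dense subset of $\mathcal C\cap[0,u]$ is nonpositive.

\subsection{Consistency for universal Glivenko--Cantelli classes}\label{app:ugc}

We prove the upper bound in Theorem~\ref{thm:main}(b) for an arbitrary risk functional and any class satisfying (G1). Let $m=\lfloor n/2\rfloor$, and let $\hat\mu(h)$ and $\hat\mu'(h)$ be the empirical loss laws on two disjoint subsamples of size $m$. Put
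\[
\Delta_n=\sup_{h\in\cH}W(\hat\mu(h),\mu_F(h)),\qquad
\hat\Delta_n=\sup_{h\in\cH}W(\hat\mu(h),\hat\mu'(h)),\qquad
\eps_n=\hat\Delta_n+m^{-1/4}.
\]

\paragraph{An observable error bound.}
Cover $\cH$ by finitely many brackets of size $\eps$, as in (G3), and choose one rule from each nonempty bracket. The losses of two rules in the same bracket differ by at most $\osc_\xi(f^+(Z)-f^-(Z))$, which has mean at most $\chi(\eps)$. Apply the strong law to these finitely many envelopes and to the empirical laws of the chosen rules. This gives $\limsup_n\Delta_n\le2\chi(\eps)$ almost surely. Hence $\E\Delta_n\to0$.

Jensen's inequality and the triangle inequality give $\E\Delta_n\le\E\hat\Delta_n\le2\E\Delta_n$. Replacing one observation changes $\Delta_n-\hat\Delta_n$ by at most $2/m$, so its variance is $O(1/m)$ by the Efron--Stein inequality. Therefore $\eps_n\to0$ in probability and $\mathbb P(\Delta_n\le\eps_n)\to1$.

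\paragraph{The policy.}
Define the nonempty closed set
\[
M_n=\Bigl\{\mu\in\cM:\ \inf_{h\in\cH}W(\mu,\hat\mu(h))\le\eps_n,\ \ \rho(\mu)\le\inf_{h\in\cH}\rho(\hat\mu(h))+\omega(\eps_n)\Bigr\}.
\]
Return the first $h\in\cH$ with $W(\hat\mu(h),\sel(M_n))<2\eps_n$.

Let $K$ be the closure of $\{\mu_F(h):h\in\cH\}$, and let $M$ be the set of minimizers of $\rho$ on $K$. On the event $\Delta_n\le\eps_n$ we have $M\subseteq M_n$. On the same event, each member of $M_n$ is within $2\eps_n$ of $K$ and has risk at most $\opt(F)+2\omega(\eps_n)$. By compactness, for each $r>0$ this implies $M_n\subseteq M^r$ once $\eps_n$ is small enough.

Lemma~\ref{lem:sel} now gives $\mu_F(\hat h_n)\to\sel(M)$ in probability. The limit is deterministic. Since $W$ is convex and bounded, also $\E\mu_F(\hat h_n)\to\sel(M)$. Thus $\Reg_n(\pi,F)\to0$.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}(a)}

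We first show that every limit of rules in $\cH$ can be recovered exactly, with positive probability, from finitely many features.

\begin{lemma}[Decoders]\label{lem:decode}
Suppose $\cH$ has no infinite tree. There are universally measurable maps $\Phi_k:\cZ^k\times\cZ\to\cX$, $k\ge1$, with the following property. For every $\nu$ and every $f$ in the $L^1(\nu)$-closure of $\cH$, some $k$ satisfies
\[
\nu^k\{S:\Phi_k(S,\cdot)=f\ \ \nu\text{-a.e.}\}\ge1/k.
\]
\end{lemma}

\begin{proof}
Consider a game in which one player repeatedly poses a question and the other responds with a bit. The responder wins if, after finitely many rounds, no rule in $\cH$ gives all the responses as its answers. A winning strategy for the questioner would be an infinite tree.

We use \citet[Theorem~B.1]{BHMHY}: if the first player moves in Polish spaces, the second moves in countable sets, and the second player's winning set is coanalytic with each win decided by a finite prefix, then one of the players has a universally measurable winning strategy. Our winning set is Borel because $\cH$ is countable. So the responder has such a strategy.

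A position consists of $S\in\cZ^j$ and a list $\tau$ of $j$ rational pairs, where $j\ge0$. Let $A(z,a,b)$ be the strategy's response to the next question from that position. Define
\[
\Phi_\tau(S,z)=\sup\{a\in\mathbb Q:\ A(z,a,b)=0\text{ for some rational }b>a\},
\]
and replace this value by $\min\cX$ if it is not in $\cX$.

Fix $\nu$ and a Borel version of $f$. On a set of full measure, $f$ is the pointwise limit of a sequence in $\cH$. Call $z$ \emph{live} at a position if $f$ answers $A(z,a,b)$ to $(z,a,b)$ for some $a<b$. Suppose $z$ is not live. Then $A(z,a,b)=0$ implies $f(z)\ge a$, and $a<b<f(z)$ implies $A(z,a,b)=0$. Consequently $\Phi_\tau(S,z)=f(z)$.

Scan independent draws $Z_1,Z_2,\dots$ from $\nu$. Whenever the current draw is live, pose the first question that witnesses this, in a fixed enumeration of the rational pairs. Every finite list of responses obtained in this way consists of answers of $f$. Answers are strict inequalities, so almost surely each such list is also given by a rule in $\cH$. Because the strategy wins, almost surely only finitely many questions are posed.

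There are thus a finite index set $I$ and a list $\tau$ such that, with positive probability, no draw after the indices in $I$ is live at $((Z_i)_{i\in I},\tau)$. Those later draws are independent of $(Z_i)_{i\in I}$. Hence the live set at that position is $\nu$-null with positive probability, and when it is, $\Phi_\tau((Z_i)_{i\in I},\cdot)=f$ almost everywhere.

List the countably many maps $\Phi_\tau$ so that each occurs infinitely often and the $k$th uses at most $k$ features. Let $\Phi_k$ be the $k$th map, ignoring unused coordinates. A sufficiently late occurrence of $\Phi_\tau$ satisfies the lemma.
\end{proof}

\paragraph{The policy.}
Let $m=\lfloor n/2\rfloor$ and $\eps_n=((\psi(n)+\log n)/n)^{1/4}$. For each $k\le m$, cut the first $m$ features into $N_k=\lfloor m/k\rfloor$ blocks of size $k$. Applying $\Phi_k$ to the blocks gives $N_k$ independent \emph{candidates} of level $k$. Use the next $m$ observations to compute empirical loss laws $\hat\mu$ and empirical $L^1$ distances.

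The \emph{cluster} of a candidate consists of the candidates of the same level within empirical distance $\eps_n$ of it, counted with multiplicity. Accept a candidate $g$ of level $k$ if its cluster has at least $(1/k-\eps_n)N_k$ members and
\begin{equation}\label{eq:accept}
\rho(\hat\mu(g))\le\min_{i\le m}\rho(\hat\mu(h_i))+2\omega(\eps_n).
\end{equation}
If no candidate is accepted, return $h_1$. Otherwise keep only the lowest level with an accepted candidate. Let $M_n$ be the closed $\eps_n$-neighborhood of the empirical laws of its accepted candidates. Choose the first of these candidates whose empirical law is within $\eps_n$ of $\sel(M_n)$. Return the pointwise lower median of its cluster.

\paragraph{The target.}
Fix $F$. Let $\Gamma_k$ be the law of a level-$k$ candidate in the Polish space $L^1(\nu;\cX)$. Let $B_k$ be the finite set of its atoms of mass at least $1/k$, and let $A_k=\{f\in B_k:Q_F(f)\le\opt(F)\}$.

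The class has no independent sequence, so its closure in $L^1(\nu)$ is compact by (G4). By \eqref{eq:chi}, some member of the closure has risk $\opt(F)$. Lemma~\ref{lem:decode} then shows that some $A_k$ is nonempty. Let $k^*$ be the first such level, and let $M=\{\mu_F(f):f\in A_{k^*}\}$, a finite set. We will show that
\begin{equation}\label{eq:exact}
\mathbb P\bigl(\mu_F(\hat h_n)\ne\sel(M)\bigr)=o(e^{-\psi(n)}).
\end{equation}
This suffices, because $\cvar(\sel(M))\le\opt(F)$ and hence $\Reg_n$ is at most $\alpha^{-1}$ times the probability in \eqref{eq:exact}.

\paragraph{Four events.}
Fix a small $r>0$. The conditions imposed on it below depend on $F$ but not on $n$. Consider the following events.
\begin{enumerate}
\item[(i)] The empirical distances between candidates, and the empirical laws of all candidates and of $h_1,\dots,h_m$, are within $\eps_n$ of their true values.
\item[(ii)] Each $f\in A_{k^*}$ equals at least $(1/k^*-\eps_n)N_{k^*}$ candidates of level $k^*$ almost everywhere.
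\item[(iii)] For each $f\in A_{k^*}$, at most $N_{k^*}/(4k^*)$ candidates $g$ of level $k^*$ satisfy $0<\|g-f\|\le2r$.
\item[(iv)] For $k\le k^*$, every level-$k$ candidate with at least $(1/k-\eps_n)N_k$ candidates of that level within true distance $2\eps_n$ lies within $r$ of a member of $B_k$.
\end{enumerate}
For large $n$, each event fails with probability at most $Cn^4e^{-cn\eps_n^2}$, where $C,c>0$ depend on $F$ and $r$. For (i), condition on the first subsample and use Hoeffding's inequality, the DKW inequality, and a union bound. For (ii), use Hoeffding's inequality. For (iii), do the same after taking $r$ so small that each punctured ball has $\Gamma_{k^*}$-mass at most $1/(8k^*)$.

For (iv), fix $k\le k^*$. There is a $\theta>0$ such that every closed ball of radius $\theta$, centered farther than $r$ from all members of $B_k$, has $\Gamma_k$-mass at most $1/k-\theta$. Otherwise there are such balls with radii tending to zero and masses whose limit inferior is at least $1/k$. By tightness they eventually meet a fixed compact set, so their centers have a limit point. That point is an atom of mass at least $1/k$ outside $B_k$, which is impossible. Now condition on one candidate, apply Hoeffding's inequality to the others, and take a union bound. This proves the estimate for (iv).

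Since $n\eps_n^2/(\psi(n)+\log n)\to\infty$, all four events hold except with probability $o(e^{-\psi(n)})$.

\paragraph{Behavior on these events.}
Let $n$ be large. By (i) and (ii), each $f\in A_{k^*}$ appears among the candidates of level $k^*$ and is accepted.

Conversely, let $g$ be accepted at a level $k\le k^*$. By (i) and (iv), it lies within $r$ of a member of $B_k$. By (i) and \eqref{eq:accept},
\[
Q_F(g)\le\min_{i\le m}Q_F(h_i)+4\omega(\eps_n)=\opt(F)+o(1).
\]
For small $r$, \eqref{eq:chi} shows that $Q_F-\opt(F)$ is bounded below by a positive constant on the $r$-balls around the members of $B_k\setminus A_k$. So $g$ lies within $r$ of a member of $A_k$. It follows that the policy uses level $k^*$ and that
\[
M\subseteq M_n\subseteq M^{\chi(r)+2\eps_n}.
\]

The chosen candidate lies within $r$ of some $f\in A_{k^*}$, and $W(\mu_F(f),\sel(M_n))\le\chi(r)+2\eps_n$. Since $M$ is finite, Lemma~\ref{lem:sel} gives $\mu_F(f)=\sel(M)$ if $r$ is small enough. The cluster of the chosen candidate lies within $r+2\eps_n\le2r$ of $f$ and has more than $N_{k^*}/(2k^*)$ members. By (iii), a strict majority of them equal $f$ almost everywhere, and hence so does their median. This proves \eqref{eq:exact}.\qed

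\subsection{Proofs of Theorem~\ref{thm:general} and Proposition~\ref{prop:round}}\label{app:general}

\paragraph{Theorem~\ref{thm:general}.}
Necessity follows from Proposition~\ref{prop:lower} and the equivalence of (G1) and (G2). Appendix~\ref{app:ugc} gives sufficiency when $\cH$ is universal Glivenko--Cantelli.

Suppose $\kappa(\rho)=0$, and use SAA over $h_1,\dots,h_n$. For $\eps>0$, the set $\{\mu:\rho(\mu)\le\opt(F)+\eps\}$ is closed and convex. By Appendix~\ref{app:prelim}, it contains $\mu_F(\hat h_n)$ on an event whose probability tends to one. It therefore contains the conditional mean of $\mu_F(\hat h_n)$ on that event. This conditional mean differs from $\E\mu_F(\hat h_n)$ by $o(1)$ in total variation. Hence $\limsup_n\Reg_n\le\eps$ for every $\eps>0$.\qed

\paragraph{Proposition~\ref{prop:round}.}
Let $k_i=\lfloor Q_F(h_i)/\eps\rfloor$. These integers are bounded, so there is a first index $i^*$ that minimizes them, and $Q_F(h_{i^*})<\opt(F)+\eps$. Outside the event in \eqref{eq:dkw}, the rounded score of each $h_i$ with $i\le n$ lies between $k_i$ and $\lfloor(Q_F(h_i)+2\omega(n^{-1/4}))/\eps\rfloor$. The floor function is right-continuous, so for large $n$ the score of $h_{i^*}$ equals $k_{i^*}$. No rule has a smaller score, and every earlier rule has a larger one. The policy thus returns $h_{i^*}$ with probability tending to one. Both $\Reg_n$ and $\PS_n$ converge to $Q_F(h_{i^*})-\opt(F)<\eps$, and so $\SR_n\to0$.\qed

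\end{document}
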